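# On Optimal One-Step Decoding of Superposition Codes: A Birthday Law for Noiseless Codes with k ln k ≪ ln N

Claude

*Autonomous unpublished manuscript*

## Abstract

A *superposition code* stores a random $k$-element subset of $N$ features as a sum of $k$ vectors in $\mathbb R^d$. Sparse autoencoders read such codes in one step, by thresholding affine scores. It has been conjectured that, for this kind of decoder, designing the vectors is hardly better than drawing them at random. We solve the design problem for noiseless codes with $k\ln k=o(\ln N)$. Over all dictionaries and all affine threshold decoders, the best probability of exact recovery is, up to $o(1)$, the probability that $k$ people have distinct birthdays in a year of $\lfloor d/2\rfloor$ days. Codewords on orthogonal circles attain it. In this regime, order $k^2$ dimensions are therefore necessary and sufficient for a fixed error probability, and the optimal bitrate is unbounded. Top-$k$ decoding obeys the same law when $k\to\infty$, but for $k=2$ it needs only about half as many dimensions.

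## 1. Introduction

A common model of a neural network's hidden activity writes an activation vector as

$$x=Fy,$$

where $y$ is a sparse vector of features and the columns of the **dictionary** $F$ are their codewords. A sparse autoencoder estimates $y$ by computing one affine score per feature and keeping the large scores. How much information can be read in this way?

The paper *On Bitrates of Very Sparse Superposition Codes* (Anonymous, n.d.) studies this question when $y$ is a uniformly random $k$-element subset of $N$ features. It proves that about $8k\ln N$ dimensions suffice for thresholding with a random dictionary. Its experiments indicate that such **one-step estimates** need at least 2.7 dimensions per bit, against 1.3 for matching pursuit. It also conjectures that optimizing the dictionary brings practically no gain when $d/N$ is small.

Other work finds the same factor of $\ln N$. Correlation decoding of Gaussian dictionaries was analyzed in (Fletcher et al., 2009). Recent guarantees for random or incoherent dictionaries appear in (Ivanitskiy et al., 2026; Vompa, 2026), and sharp thresholds for related readout problems in (Li et al., 2026). For arbitrary dictionaries, the closest result is the lower bound $d=\Omega(k^2\ln(N/k)/\ln k)$ of (Garg et al., 2026), valid for $N$ large relative to $k$. That bound requires *every* sparse input to be decoded. We know of no earlier sharp converse for random inputs that covers all dictionaries.

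## 2. Contributions

We determine the best possible one-step performance on noiseless codes when $N\to\infty$ and $k\ln k=o(\ln N)$.

1. The optimal success probability of affine thresholding is
$$\prod_{j=0}^{k-1}\Big(1-\frac{j}{\lfloor d/2\rfloor}\Big)+o(1).$$
The converse is the main result. It assumes nothing about norms, coherence or margins, and it also covers decoders that only return a shortlist. (See Section 3.3.)

2. If also $k\to\infty$, the least dimension for a fixed error probability $\delta$ is $(1+o(1))k^2/\ln\frac1{1-\delta}$, for both threshold and top-$k$ decoding. Rademacher dictionaries need more dimensions by an unbounded factor, so the conjecture above fails in this regime. (See Section 3.3.)

3. For $k=2$, top-$k$ decoding saves a factor of about two over thresholding. It cannot save more for any fixed $k$. (See Section 3.5.)

The law fails once $k$ is of order $\ln N$, so our range of $k$ is optimal up to a factor of $\ln\ln N$. This range does not include practical sizes such as $N=2^{20}$, $k=2^8$, and the optimal codes need high numerical precision.

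## 3. Reading Sets from Designed Dictionaries

Let $Y$ be a uniformly random $k$-element subset of $[N]=\{1,\dots,N\}$. Given codewords $f_1,\dots,f_N\in\mathbb R^d$, its code is $FY=\sum_{i\in Y}f_i$. Throughout, $k,d\ge2$ and $N\ge4$.

**Question 1.** *If the dictionary and the scores are both designed, how often can a one-step estimate recover $Y$ from $FY$?*

- Section 3.1 defines the decoders.
- Section 3.2 gives a construction.
- Section 3.3 states the matching converse.
- Section 3.4 explains the geometry behind the converse.
- Section 3.5 compares top-$k$ decoding with thresholding.

### 3.1. One-Step Estimates

Let $s_1,\dots,s_N:\mathbb R^d\to\mathbb R$ be arbitrary affine functions.

**Definition 1.** *A **threshold decoder** outputs $\{i:s_i(x)>0\}$. An **adaptive decoder** outputs $\{i:s_i(x)>\tau(x)\}$, where $\tau$ is any real function.*

Top-$k$ decoding, with ties broken by a fixed order, is adaptive. Indeed, we can perturb the biases to remove ties on the finitely many codes and let $\tau$ be the $(k+1)$st largest score.

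**Definition 2.** *For $\ell\ge k$, a decoder **succeeds with list size $\ell$** if its output on $FY$ contains $Y$ and has at most $\ell$ elements. We write $P_{\rm thr}(N,k,d,\ell)$ and $P_{\rm ad}(N,k,d,\ell)$ for the largest success probabilities over all dictionaries and all decoders of each kind.*

The case $\ell=k$ is exact recovery. We compare these quantities with the birthday probability

$$\beta(k,B)=\frac{B(B-1)\cdots(B-k+1)}{B^k}.$$

### 3.2. Codewords on Orthogonal Circles

**Proposition 1.** *There is a dictionary of unit vectors for which both thresholding and top-$k$ decoding of the inner products $\langle f_i,FY\rangle$ recover $Y$ with probability at least $\beta(k,\lfloor d/2\rfloor)$.*

*Proof.* Take $B=\lfloor d/2\rfloor$ orthogonal planes. Assign each feature $i$ to an independent uniformly random plane, and let $f_i$ be the unit vector at angle $2\pi i/N$ in it. Suppose the elements of $Y$ occupy different planes. Then $\langle f_i,FY\rangle=1$ for $i\in Y$, and $\langle f_i,FY\rangle\le\cos(2\pi/N)$ otherwise. This event has probability $\beta(k,B)$ on average over assignments, so some assignment does at least as well. $\square$

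For example, with $N=2^{20}$ and $k=4$, twenty dimensions give success probability at least $0.504$. This is about $0.27$ dimensions per bit.

The ingredients of this construction are familiar. Hashing into order $k^2$ buckets isolates $k$ items (Fredman et al., 1984), and sparse Fourier algorithms identify an isolated item from an angle (Hassanieh et al., 2012). Orthogonal circles are Lenz's configuration for the unit distance problem (Erdős, 1960). Orthogonal sums of polygons also arise in trained toy models (Elhage et al., 2022).

The conjecture of (Anonymous, n.d.) is motivated by the mean squared inner product between distinct codewords. That statistic cannot detect the gain. For unit vectors it is always at least $\frac{N-d}{d(N-1)}$ (Welch, 1974), which is nearly the random value $1/d$.

### 3.3. Are Orthogonal Circles Optimal?

A general code could spread a feature over many planes, use very different scales, or choose scores unrelated to the codewords. In our regime, none of this improves the limiting performance of thresholding.

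**Theorem 1.** *Let $N\to\infty$, and let $k\ge2$, $d\ge2$ and $k\le\ell<N$ depend on $N$ in any way such that*

$$k\ln k=o\big(\ln(N/\ell)\big).$$

*Then*

$$P_{\rm thr}(N,k,d,\ell)=\beta(k,\lfloor d/2\rfloor)+o(1).$$

*If in addition $k\to\infty$, the same formula holds for $P_{\rm ad}$.*

See Appendix C for the proof. For exact recovery, the hypothesis is $k\ln k=o(\ln N)$. For fixed $k$, it is just $\ell=o(N)$. In that case, narrowing the candidates to any vanishing fraction of the features is asymptotically as hard as finding $Y$.

If $k\to\infty$ and $d/k^2\to\rho\in(0,\infty)$, then $\beta(k,\lfloor d/2\rfloor)\to e^{-1/\rho}$. This gives the following.

**Corollary 1.** *Fix $\delta\in(0,1)$, and let $k\to\infty$ with $k\ln k=o(\ln N)$. For both threshold and top-$k$ decoding, the least dimension allowing exact recovery with probability at least $1-\delta$ is*

$$d=(1+o(1))\,\frac{k^2}{\ln\frac1{1-\delta}}.$$

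The corresponding bitrate $\log_2\binom Nk/d$ has order $(\ln N)/k$ and tends to infinity. In comparison, a Rademacher dictionary produces at most $(k+1)^d$ different codes. When $d=O(k^2)$ and $k\ln k=o(\ln N)$, this is a vanishing fraction of $\binom Nk$. Every decoder for such a dictionary, including matching pursuit, then fails with probability tending to one.

Some restriction on $k$ is necessary. By Proposition 3 of (Anonymous, n.d.), thresholding a Rademacher dictionary has error probability at most $\delta$ when $d\ge8k\ln(N/\delta)$. At $d=\lceil9k\ln N\rceil$ the error therefore vanishes. But if $k\ge c\ln N$ for a constant $c>0$, then $\beta(k,\lfloor d/2\rfloor)\le e^{-k(k-1)/d}$ stays bounded away from one.

### 3.4. Why Each Feature Costs Two Dimensions

The converse shows that only about $d/2$ typical features can be mutually compatible. Extremal graph theory then yields the birthday probability. The difficulty is that $d/2$ can be of order $k^2$, while the decoder is only known to work on sums of $k$ codewords.

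Fix a dictionary and a decoder, and put $\kappa=\ell/N$. Let $A\subseteq[N]^k$ consist of the tuples with distinct entries on which the decoder succeeds, and let $p=|A|/N^k$. The success probability is at most $p+k^2/N$. For a tuple $T$ of length at most $k$, write $FT$ for the sum of its codewords and

$$\phi(T)=\mathrm P\big((T,R)\in A\big),$$

where $R$ is a uniformly random tuple of the remaining length. Let $T^{-u}$ denote $T$ with position $u$ removed.

Now draw a **pool** of $n=am$ independent uniform features $t_1,\dots,t_n$. Split it into $m\ge2$ consecutive **blocks** $T_1,\dots,T_m$ of length $a$, where $1\le a<k$. Fix $\epsilon\in(0,1)$.

**Definition 3.** *A set of positions $I\subseteq[n]$ is **admissible** if the following holds for every block $T$ meeting $I$ and every $v\in I$ outside that block. Either $\phi(T,t_v)\ge\epsilon$, or $\phi(T^{-u},t_v)\ge\epsilon$ for some position $u\notin I$ of the block.*

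Subsets of admissible sets are admissible.

**Proposition 2.** *Let $a<b\le n$. Put $D=d$ for a threshold decoder and $D=d+\min(m,b)$ for an adaptive decoder. Suppose that $b>\lfloor D/2\rfloor$ and $(d+1)\kappa\le1$. Then the pool contains an admissible set of size $b$ with probability at most*

$$\frac4n+\exp\big(C(nL+md)\ln(ndL)\big)\,\kappa^{\,b-\lfloor D/2\rfloor},$$

*where $L=\lceil3\epsilon^{-1}\ln n\rceil$ and $C$ is an absolute constant.*

The idea is to consider the sum $X$ of all codewords in an admissible set. For each block, a translation chosen from a short list moves $X$ into the convex hull of successfully decoded codes. At that point the block's features in $I$ fire, and few others do. So $X$ lies in a cell of a hyperplane arrangement on which few scores are positive. The upper bound theorem for polytopes counts such cells with exponent $\lfloor D/2\rfloor$. See Appendix B for the proof.

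### 3.5. Comparison of Top-k with Thresholding

The condition $k\to\infty$ in the last part of Theorem 1 cannot be dropped.

**Proposition 3.** *For fixed $k,d\ge2$ and $\ell=o(N)$,*

$$P_{\rm ad}(N,k,d,\ell)\le\beta(k,d)+o(1).$$

*For $k=2$ and every $N$, there are a dictionary and affine scores for which top-2 decoding recovers $Y$ with probability at least $1-1/(d-1)$.*

See Appendix D for the proof. Up to $o(1)$, the best error probability for $k=2$ is thus $1/\lfloor d/2\rfloor$ with thresholds, and lies between $1/d$ and $1/(d-1)$ with top-2 decoding. The construction uses widely separated scales to let all the planes share one coordinate.

## 4. Conclusions and Future Work

For noiseless codes with $k\ln k=o(\ln N)$, the best affine threshold decoder is as reliable as hashing into $\lfloor d/2\rfloor$ buckets. Allowing any fixed error probability removes the factor of $\ln N$ that worst-case recovery requires. The quadratic dependence on $k$ remains.

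We leave three questions open. The first is whether the law holds throughout $k=o(\ln N)$. The second is the exact limit for top-$k$ decoding at fixed $k$. The third concerns noise. Our converse allows unlimited precision, while the circles of Proposition 1 have a guaranteed margin of only order $N^{-2}$. It would be useful to know the optimal dictionary at a prescribed margin.

## 5. Impact Statement

These are mathematical results about an idealized code. They make no claim that trained networks use the dictionaries constructed here.

## References

Anonymous. On bitrates of very sparse superposition codes. Manuscript submitted to ICML, n.d.

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 1989.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

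Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

Elhage, N. et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

Erdős, P. On sets of distances of $n$ points in Euclidean space. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

Fletcher, A., Rangan, S., and Goyal, V. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 2009.

Fredman, M., Komlós, J., and Szemerédi, E. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 1984.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Hassanieh, H., Indyk, P., Katabi, D., and Price, E. Nearly optimal sparse Fourier transform. *STOC*, 2012.

Ivanitskiy, M., Jasper, J., King, E., and Mixon, D. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

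Li, X., Lin, L., Shi, D., Jiang, J., Gao, J., and Han, A. The ball and the box: two geometries of computation in superposition. arXiv:2610.11744, 2026.

McMullen, P. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.

Vompa, E. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

Welch, L. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

Zykov, A. On some properties of linear complexes. *Mat. Sbornik*, 1949.

## A. Review of Arrangements and Spanners

The upper bound theorem (McMullen, 1970) implies that a $D$-dimensional polytope with at most $H$ facets has at most $2H^{\lfloor D/2\rfloor}$ vertices. The next two lemmas apply the sampling method of (Clarkson & Shor, 1989). We include proofs because we need the dependence on $D$.

**Lemma 1.** *Let $\psi_1,\dots,\psi_H$ be affine functions on $\mathbb R^D$. Among the sets $\{h:\psi_h(x)>0\}$, for $x\in\mathbb R^D$, at most*

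$$2e(2b+2)^D(H+D+1)^{\lfloor D/2\rfloor}$$

*have size at most $b$.*

*Proof.* Choose a witness $x$ for each such set. Subtract a small constant from the functions so that none vanishes at a witness, and enclose the witnesses in the interior of a simplex. Perturb the functions so that their zero sets and the $D+1$ facet hyperplanes are in general position. These changes preserve the set belonging to each witness.

Each witness lies in its own bounded cell. At every vertex of that cell, at most $b$ functions are positive. Let $V$ be the number of vertices in the simplex with this property. Each vertex meets at most $2^D$ cells, so there are at most $2^DV$ witnesses.

Keep each function independently with probability $1/(b+1)$, and consider the part of the simplex where all kept functions are nonpositive. Each of the $V$ vertices is a vertex of this polytope with probability at least

$$(b+1)^{-D}\big(1-\tfrac1{b+1}\big)^b\ge(b+1)^{-D}/e.$$

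The upper bound theorem now gives $V\le2e(b+1)^D(H+D+1)^{\lfloor D/2\rfloor}$. $\square$

**Lemma 2.** *Let $\psi_1,\dots,\psi_b$ be independent random affine functions on $\mathbb R^D$, each with finitely many possible values, and let $K\ge1$ be an integer. Call a point $x$ **quiet** if $\mathrm P(\psi_v(x)>0)\le1/K$ for all $v$. The probability $\pi$ that all $b$ functions are positive at some common quiet point satisfies*

$$\pi\le e^{b+2}(2b+2)^D(b+D+1)^D\,K^{\lfloor D/2\rfloor-b}.$$

*Proof.* Draw $K$ independent copies of each function. There are $K^b$ ways to select one copy of each, and a given selection has a quiet witness with probability $\pi$. Condition on the selected functions and fix such a witness. All other copies are nonpositive there with probability at least $(1-1/K)^{b(K-1)}\ge e^{-b}$.

The expected number of sets counted by Lemma 1, with $H=bK$, is therefore at least $K^b\pi e^{-b}$. Rearranging gives the claim. $\square$

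Finally, a **spanner** of a finite family of vectors is a linearly independent subfamily that generates every member with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2004). One always exists: choose from the family a basis of its span with maximal volume, and apply Cramer's rule.

## B. Proof of Proposition 2

**Step 1: reference samples.** Put $M=n^3L(d+1)$. Independently of the pool, draw independent uniform features $j_1,\dots,j_M$ and tuples $R_1,\dots,R_L\in[N]^{k-a}$.

A **recipe** $\omega$ for a block $T$ consists of an index $c\in[L]$ and a choice of at most one position to remove. Each block has $(a+1)L$ recipes. A recipe turns a feature $j$ into a $k$-tuple by listing what remains of $T$, then $j$, then as many initial entries of $R_c$ as are needed. The code of this tuple is

$$FT+f_j+y_\omega,$$

where $y_\omega$ is the sum of the codewords taken from $R_c$, minus the removed codeword if there is one. Define

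$$w_\omega(j)=\begin{cases}(f_j+y_\omega,\,1)\in\mathbb R^{d+1}&\text{if the tuple is in }A,\\ 0&\text{otherwise.}\end{cases}$$

With probability at least $1-4/n$, the following hold for every block $T$ and every position $v$ outside it.

(i) If $T'$ is $T$ or some $T^{-u}$, and $\phi(T',t_v)\ge\epsilon$, then $w_\omega(t_v)\ne0$ for some recipe that makes the same removal.

(ii) For every recipe, $w_\omega(t_v)$ is a linear combination of $w_\omega(j_1),\dots,w_\omega(j_M)$ whose coefficients have $\ell_1$ norm at most $d+1$.

To see this, note that there are at most $2n^2$ choices of a block, a removal and a position $v$. Each violates (i) with probability at most $(1-\epsilon)^L\le n^{-3}$.

For (ii), condition on the block and the $R_c$. The $M+1$ vectors involved are then i.i.d. Every vector outside a spanner is a combination of the others of the required kind, so at most $d+1$ of them are not. By symmetry, each of the at most $2n^2L$ instances of (ii) fails with probability at most $(d+1)/(M+1)$. The total failure probability is at most $4/n$.

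**Step 2: translation into a convex hull.** Assume (i) and (ii). Let $I$ be admissible of size $b$, and put $X=\sum_{v\in I}f_{t_v}$. Fix a block $T_h$ meeting $I$. Let $J$ be the set of positions of $I$ outside this block. It is nonempty because $b>a$.

Call a recipe for $T_h$ **safe** if it removes no position of $I$. By admissibility and (i), each $v\in J$ has a safe recipe $\omega(v)$ with $w_{\omega(v)}(t_v)\ne0$.

Take a spanner $(g_1,1),\dots,(g_r,1)$ of all vectors $w_\omega(j_i)$ with $\omega$ safe and $i\le M$. By (ii), we have $1\le r\le d+1$ and

$$\sum_{v\in J}\big(f_{t_v}+y_{\omega(v)},\,1\big)=\sum_{q=1}^r\lambda_q(g_q,1),\qquad|\lambda_q|\le n(d+1).\tag{1}$$

In particular, $\sum_q\lambda_q=|J|$ is an integer.

For $q\ge2$, choose $\mu_q\in[0,\frac1{d+1})$ congruent to $\lambda_q$ modulo $\frac1{d+1}$. Put $\mu_1=1-\sum_{q\ge2}\mu_q>0$ and $\nu_q=\mu_q-\lambda_q$. Since $\sum_q\nu_q$ is an integer, every $\nu_q$, including $\nu_1$, is a multiple of $\frac1{d+1}$.

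The point

$$x_h=\sum_q\mu_q(FT_h+g_q)$$

is a convex combination of the codes of $r$ tuples in $A$. Let $\theta_h$ be the same combination of the thresholds used at these codes. For a threshold decoder, $\theta_h=0$.

Because the recipes are safe, each of the $r$ tuples contains every feature of the block whose position is in $I$. The scores are affine, so

$$s_{t_v}(x_h)>\theta_h\quad\text{for all }v\in I\text{ in block }h.\tag{2}$$

A feature whose score at $x_h$ exceeds $\theta_h$ must be output on at least one of the $r$ codes. Hence

$$|\{i:s_i(x_h)>\theta_h\}|\le(d+1)\kappa N.\tag{3}$$

By (1), $x_h=X+z_h$, where

$$z_h=\sum_{u\text{ in block }h,\ u\notin I}f_{t_u}+\sum_{v\in J}y_{\omega(v)}+\sum_q\nu_qg_q.\tag{4}$$

**Step 3: counting translations.** Fix a set $I$ of size $b$. Condition only on the reference samples and the features at positions outside $I$. This determines $y_\omega$ for every safe recipe, and it leaves the features $t_v$, $v\in I$, independent and uniform.

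The first sum in (4) is now fixed. The second is determined by how often each recipe is used, giving at most $(n+1)^{(a+1)L}$ possibilities. The third has at most $d+1$ terms. Each $g_q$ has the form $f_{j_i}+y_\omega$ with $\omega$ safe, giving at most $(a+1)LM$ possibilities. Each $\nu_q$ has $O(nd^2)$ possibilities.

Thus the family $(z_h)$ belongs to a list of size

$$\exp\big(O((nL+md)\ln(ndL))\big)\tag{5}$$

that does not depend on the features at positions in $I$.

Fix a member of the list. For $v\in I$ in block $h$, consider the random affine function

$$\psi_v(x,\theta)=s_{t_v}(x+z_h)-\theta_h.$$

There is one variable $\theta_h$ for each block meeting $I$, and these variables are omitted for a threshold decoder. Adding unused variables if necessary, we obtain $b$ independent affine functions on $\mathbb R^D$.

Put $K=\lfloor1/((d+1)\kappa)\rfloor\ge1/(2(d+1)\kappa)$. If (2) and (3) hold with these translations, then all the $\psi_v$ are positive at the quiet point $(X,\theta)$. By Lemma 2, this has probability at most

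$$\exp\big(O((n+d)\ln(nd))\big)\,\kappa^{\,b-\lfloor D/2\rfloor}.$$

Sum over the list (5) and the at most $2^n$ sets $I$, and add the failure probability from Step 1. $\square$

## C. Proof of Theorem 1

Proposition 1 gives the lower bounds. The hypothesis implies $k^2=o(N)$, so for the upper bounds it suffices to bound $p$.

We may pass to subsequences. If $d/k^2\to\infty$, then $\beta\to1$ and there is nothing to prove. It remains to treat constant $(k,d)$, and the case $k\to\infty$ with $d/k^2\to\rho<\infty$.

### C.1. Fixed Sparsity

Put $B=\lfloor d/2\rfloor$ for a threshold decoder and $B=d$ for an adaptive one. Fix $\epsilon$ and $n>\max(k,B)$, and use blocks of length $a=1$.

Join positions $u,v$ of the pool when $\phi(t_u,t_v)\ge\epsilon$. Every clique of this graph is admissible. With $b=B+1$, we have $\lfloor D/2\rfloor=B$ for both kinds of decoder. Since $\kappa\to0$, Proposition 2 shows that a clique of size $B+1$ exists with probability at most $4/n+o(1)$.

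By (Zykov, 1949), a graph on $n$ vertices with no clique of size $B+1$ has at most $\binom Bk(n/B)^k$ cliques of size $k$. By symmetry, this bounds the probability that the first $k$ positions form a clique. By the definition of $\phi$, the probability that $(t_1,\dots,t_k)\in A$ while a given pair of these positions is not joined is at most $\epsilon$. Therefore

$$p\le\frac{\binom Bk(n/B)^k}{\binom nk}+\frac4n+\binom k2\epsilon+o(1).$$

Let $N\to\infty$, then $n\to\infty$ and $\epsilon\to0$. We obtain $\limsup p\le\beta(k,B)$.

### C.2. Two Lemmas for Growing Sparsity

Now let $k\to\infty$. The parameters $\epsilon,\eta\in(0,1)$ and $\lambda,\alpha>0$ are constants. Say that features $i,j$ **conflict** if $\phi(i,j)<8\epsilon$. We first show that a successful code has few conflicts outside a small set.

**Lemma 3.** *Suppose $\liminf p>e^{-\lambda}+8\epsilon\lambda$. For large $N$, there is a set $U\subseteq[N]$ with $|U|\ge(1-\eta)N$ such that independent uniform features $i,j$ satisfy*

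$$\mathrm P(i,j\in U\text{ and }i,j\text{ conflict})\le2\lambda/k^2+1/N.$$

*Proof.* Put $e_0=\lfloor\lambda N^2/k^2\rfloor$ and $\Delta=\lceil2\lambda N/(\eta k^2)\rceil$. Among simple graphs on $[N]$ whose edges are conflicts, take a maximal graph $G$ with at most $e_0$ edges and degrees at most $\Delta$.

Suppose $G$ has $e_0$ edges. Let $W$ count the pairs of positions in a uniform $k$-tuple whose features form an edge of $G$. Then $\mathrm EW\to\lambda$, and each indicator in $W$ is independent of the family of indicators on disjoint pairs.

The Chen–Stein bound (Arratia et al., 1989, Theorem 1) gives $|\mathrm P(W=0)-e^{-\mathrm EW}|\le b_1+b_2$. Here $b_1$ sums the products of the means of two indicators on intersecting pairs, and $b_2$ sums the means of their products on distinct intersecting pairs. Both are at most $k^3(\Delta/N)^2=O(1/k)$. Hence

$$p\le\mathrm P(W=0)+\mathrm E[W1_A]\le e^{-\lambda}+8\epsilon\lambda+o(1),$$

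contrary to the hypothesis.

So $G$ has fewer than $e_0$ edges. Let $U$ consist of the vertices of degree less than $\Delta$. It omits at most $2e_0/\Delta\le\eta N$ vertices. By maximality, every conflict between distinct elements of $U$ is an edge of $G$. The claim follows. $\square$

Next we pass from pairs to blocks. We use the Hoeffding decomposition

$$1_A(t_1,\dots,t_k)=\sum_{S\subseteq[k]}\chi_{|S|}(t_S).$$

Here $\chi_0=p$, and each other $\chi_r$ is symmetric with mean zero in each argument. The terms are orthogonal, so $\sum_r\binom kr\mathrm E\chi_r^2\le1$. For a tuple $T$ of length $a$, $\phi(T)$ is the same sum restricted to $S\subseteq[a]$. For uniform $T$ it follows that

$$\operatorname{Var}\phi(T)=\sum_{r\ge1}\binom ar\mathrm E\chi_r^2\le\frac ak.\tag{6}$$

Put $\sigma(j)=\mathrm E_i\,\chi_2(i,j)^2$. Call $j$ **regular** if $|\chi_1(j)|\le\epsilon$ and $\sigma(j)\le k^{-7/4}$. Since $\mathrm E\chi_1^2\le1/k$ and $\mathrm E\sigma\le1/\binom k2$, a fraction $1-o(1)$ of the features are regular.

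**Lemma 4.** *Suppose $p>7\epsilon$ and $\alpha\le1/2$, and let $a=\lfloor\alpha(k-1)\rfloor$. Outside an exceptional set of pairs $(T,j)\in[N]^a\times[N]$ of probability at most*

$$\frac{5\alpha^2}{\epsilon^4k}+o(1/k),$$

*the following holds. If $j$ is regular, $\phi(T)\ge p-\epsilon$ and $\phi(T,j)<\epsilon$, then $T$ has an entry $t_u$ that is irregular or conflicts with $j$, and for which $\phi(T^{-u},j)\ge\epsilon$.*

*Proof.* Put $\xi_u=\chi_2(t_u,j)$ and write

$$\phi(T,j)=\phi(T)+\chi_1(j)+\sum_{u=1}^a\xi_u+\zeta,\tag{7}$$

where $\zeta$ collects the terms of order at least three that involve $j$. We exclude three events.

(a) *We have $|\zeta|>\epsilon$.* Since $\binom a{r-1}/\binom kr\le r\alpha^{r-1}/k\le3\alpha^2/k$ for $r\ge3$,

$$\mathrm E\zeta^2=\sum_{r\ge3}\binom a{r-1}\mathrm E\chi_r^2\le\frac{3\alpha^2}k.$$

So this event has probability at most $3\alpha^2/(\epsilon^2k)$.

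(b) *The feature $j$ is regular, some partial sum of the $\xi_u$ exceeds $\epsilon$ in absolute value, and so does the sum of all terms after the first such index.* Given $j$, the $\xi_u$ are independent and centered. We use the stopping argument behind the Hoffmann-Jørgensen inequality. Kolmogorov's inequality for the first crossing and Chebyshev's inequality for the remaining terms bound the probability by $(a\sigma(j)/\epsilon^2)^2=O(k^{-3/2})$.

(c) *The feature $j$ is regular and, for some $u$, both $|\xi_u|>\epsilon$ and $\phi(T^{-u},j)<\epsilon$.* Given $j$ and $u$, these two conditions are independent. The variable $\phi(T^{-u},j)$ has mean $p+\chi_1(j)\ge2\epsilon$. Its variance is at most $\alpha$, by the argument for (6) with one entry fixed to $j$. So this event has probability at most

$$a\cdot\frac{\mathrm E\sigma}{\epsilon^2}\cdot\frac\alpha{\epsilon^2}\le\frac{2\alpha^2}{\epsilon^4k}.$$

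Suppose none of these events occurs and the assumptions on $(T,j)$ hold. Then (7) gives $\sum_u\xi_u<4\epsilon-p<-\epsilon$. Let $u$ be the first index at which the partial sum exceeds $\epsilon$ in absolute value. By this choice and (b), the terms before $u$ and the terms after $u$ each have a sum of absolute value at most $\epsilon$. Thus

$$\xi_u<6\epsilon-p<-\epsilon.$$

By (c), $\phi(T^{-u},j)\ge\epsilon$. Finally, if $t_u$ is regular, then

$$\phi(t_u,j)=p+\chi_1(t_u)+\chi_1(j)+\xi_u<8\epsilon,$$

so $t_u$ conflicts with $j$. $\square$

### C.3. Growing Sparsity

Let $d/k^2\to\rho\in(0,\infty)$. We show that $\limsup p\le e^{-1/\rho}$ for adaptive decoders, which include threshold decoders. The case $\rho=0$ then follows by adding unused coordinates to reach an arbitrarily small positive $\rho$.

Suppose instead that $p\to p_0>e^{-1/\rho}$ along a subsequence. Choose constants in the following order.

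1. Take $\lambda<1/\rho$ with $e^{-\lambda}<p_0$.
2. Take $\epsilon$ with $7\epsilon<p_0$ and $e^{-\lambda}+8\epsilon\lambda<p_0$.
3. Take $\eta<1/2$ small and $\Gamma$ large, so that $c:=(1-2\eta)^2/(\Gamma^{-1}+2\lambda)>\rho/2$.
4. Take $\alpha\le1/2$ with $\alpha/\epsilon^2+5\Gamma\alpha/\epsilon^4<\eta$.

Use a pool with $a=\lfloor\alpha(k-1)\rfloor$ and $m=\lceil\Gamma k^2/a\rceil$. Then $n\sim\Gamma k^2$ and $m\sim\Gamma k/\alpha$. Take $U$ from Lemma 3, and discard a position $v$ if any of the following holds:

- $t_v$ is irregular or lies outside $U$;
- its own block $T$ has $\phi(T)<p-\epsilon$;
- $(T,t_v)$ is exceptional in Lemma 4 for some other block $T$.

By (6) and Lemma 4, for large $N$ a position is discarded with probability at most

$$\eta+\frac\alpha{\epsilon^2}+\frac{5\Gamma\alpha}{\epsilon^4}+o(1)\le2\eta.$$

Form the graph of conflicts on the remaining positions. Every independent set $I$ of this graph is admissible. Indeed, let $T$ meet $I$ and let $v\in I$ lie outside it. If $\phi(T,t_v)<\epsilon$, Lemma 4 supplies a position $u$ to remove. Its feature is irregular or conflicts with $t_v$, so $u\notin I$.

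Let the graph have $V$ vertices, $E$ edges and independence number $S$. Turán's theorem gives $V^2\le S(V+2E)\le S(n+2E)$. By Cauchy–Schwarz and Lemma 3,

$$\mathrm E[S]\ge\frac{\mathrm E[V]^2}{n+2\,\mathrm E[E]}\ge\frac{(1-2\eta)^2n^2}{n+n^2(2\lambda/k^2+1/N)}=(c-o(1))k^2.\tag{8}$$

On the other hand, fix $c'\in(\rho/2,c)$ and apply Proposition 2 with $b=\lceil c'k^2\rceil$. We have $D\le d+m=(\rho+o(1))k^2$, so $b-\lfloor D/2\rfloor=\Omega(k^2)$. Also $a<b\le n$ for large $N$, $(d+1)\kappa\to0$ and $L=O(\ln k)$. Hence

$$\mathrm P(S\ge b)\le\frac4n+\exp\Big(O(k^3\ln k)-\Omega\big(k^2\ln(1/\kappa)\big)\Big).$$

This tends to zero because $k\ln k=o(\ln(1/\kappa))$. It follows that $\mathrm E[S]\le b+o(n)=(c'+o(1))k^2$, contradicting (8). $\square$

## D. Proof of Proposition 3

The upper bound was proved in Appendix C.1. For the construction, put $B=d-1$ and use coordinates $x_0,\dots,x_B$, with basis $e_0,\dots,e_B$. As in Proposition 1, assign the features to buckets $1,\dots,B$ so that a random pair occupies different buckets with probability at least $1-1/B$.

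Let $Q=8N^2$ and $H=Q^{2B}$. For a feature $i$ in bucket $c$, define

$$f_i=(H+i)e_c+Q^ci^2e_0,\qquad s_i(x)=Q^{2c}\Big(2i(x_c-H)-i^2+\tfrac12\Big)-Q^cx_0.$$

Suppose $Y=\{t,t'\}$, with $t$ in bucket $c$ and $t'$ in bucket $c'>c$. Then

$$s_i(FY)=\begin{cases}Q^{2c}\big(\tfrac12-(i-t)^2\big)-Q^{c+c'}t'^2&\text{for }i\text{ in bucket }c,\\[2pt] Q^{2c'}\big(\tfrac12-(i-t')^2\big)-Q^{c+c'}t^2&\text{for }i\text{ in bucket }c'.\end{cases}$$

The scores in bucket $c$ have absolute value at most $2N^2Q^{2c'-1}=Q^{2c'}/4$, and $t$ is their unique maximizer. The score of $t'$ is at least $3Q^{2c'}/8$, while the other scores in bucket $c'$ are at most $-Q^{2c'}/2$. Every remaining bucket has coordinate zero, so its scores are at most $-H\le-Q^{2c'}$. The two largest scores therefore belong to $t'$ and $t$. $\square$
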